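# Collapse of the Learned Noise Variance in Sparse Bayesian Learning with Highly Overcomplete Gaussian Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse Bayesian learning (SBL) offers to estimate the noise variance together with the prior variances of the weights. We prove that this estimate collapses to exactly zero on sufficiently overcomplete Gaussian dictionaries, even when all hyperparameters are identifiable. Let the dictionary be $N\times M$ with $M/N\to\lambda$, and let a signal with $o(N)$ nonzero weights be observed in white Gaussian noise at a bounded signal-to-noise ratio. For $\lambda>1.683$, we find the exact exponential rate of the expected number of local minima with positive noise variance. The rate changes sign at $\lambda_*\approx9.32$. Above this value, with probability exponentially close to one, every local minimum has zero noise variance and fits the noise exactly with $N$ basis vectors. For $M\ge300N$, we show that with high probability no target vector whatsoever admits a stationary point with positive noise variance. Conversely, at a bounded signal-to-noise ratio and with $M/N$ sufficiently close to one, the global minimum has positive noise variance with high probability.**

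***Index Terms*—Basis selection, evidence maximization, local minima, noise variance estimation, random dictionaries, sparse Bayesian learning.**

## I. Introduction

Basis selection from noisy data requires a decision about how much of the data to leave unexplained. The model is

$$t=\Phi w_0+\epsilon, \tag{1}$$

where $\Phi=[\phi_1,\dots,\phi_M]\in\mathbb R^{N\times M}$ is a dictionary, $w_0$ has few nonzero entries, and $\epsilon$ is noise. Many methods leave the decision to a tuning parameter. Sparse Bayesian learning (SBL) [1], [2] can make it automatically, by minimizing

$$L(\gamma,\sigma^2)=\log\det\Sigma+t^T\Sigma^{-1}t,\qquad \Sigma=\sigma^2I+\Phi\Gamma\Phi^T, \tag{2}$$

over both the prior variances $\Gamma=\operatorname{diag}(\gamma)$ and the noise variance $\sigma^2$.

Wipf and Rao [1, Sec. II-C] count this joint estimation among the advantages of SBL over Basis Pursuit and FOCUSS. Their Theorem 1 shows that, without noise, the joint global minimum is attained at $\sigma^2=0$ and the sparsest representation, provided that the latter has fewer than $N$ terms. They regard this as a prerequisite for a theory with noise. Their Theorem 2 shows that, with or without noise, local minima need at most $N$ basis vectors.

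One would like to improve both results by showing that, for noisy data, some minimum has $\sigma^2$ near the true noise level and far fewer than $N$ basis vectors. We show that no such improvement holds for Gaussian dictionaries whose redundancy $M/N$ exceeds a constant.

### A. Current Results on the Noise Variance

The learned variance is known to be unreliable in practice [3], [4]. The explanation given in [3], which is the closest earlier result, is a loss of identifiability. If $\Phi$ contains the columns of the identity, then $\sigma^2I$ can be absorbed into $\Phi\Gamma\Phi^T$ without changing $L$.

That argument needs $I$ to lie in the span of the matrices $\phi_i\phi_i^T$. For a Gaussian dictionary, the matrices $I,\phi_1\phi_1^T,\dots,\phi_M\phi_M^T$ are almost surely linearly independent whenever $M<N(N+1)/2$. Identifiability therefore says nothing about the usual regime, in which $M$ is proportional to $N$.

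The estimation of $\sigma^2$ has also been studied in weight space [5]. Noiseless local minima are examined in [6], and a large-system analysis of SBL, which we do not use, appears in [7]. A convex analogue of our phenomenon is the regime in which the square-root Lasso interpolates the data [8]. We know of no earlier proof that all SBL minima have zero noise variance on an identifiable family of dictionaries with linear redundancy.

### B. Summary of Results

Let $\xi$ denote a standard normal variable, and define

$$p=\operatorname{Prob}(|\xi|\le1)=0.682689\ldots,$$

$$\psi(\lambda)=\lambda\log\lambda-(\lambda-1)\log(\lambda-1)+(\lambda-1)\log p. \tag{3}$$

The function $\psi$ is strictly concave on $(1,\infty)$. It is positive up to its unique zero $\lambda_*\approx9.32$ and negative afterward. For Gaussian dictionaries, we prove the following.

1) Suppose that the noise is white Gaussian, the signal-to-noise ratio (SNR) is bounded, $w_0$ has $o(N)$ nonzero entries, and $M/N\to\lambda>1+p$. Then the expected number of local minima with $\sigma^2>0$ is $e^{N\psi(\lambda)+o(N)}$. For $\lambda>\lambda_*$, with high probability, every local minimum has $\sigma^2=0$ and attains the bound $N$ of [1, Th. 2]. A finite-sample upper bound covers every SNR and sparsity level.

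2) If $M\ge300N$, then with high probability the profile $\inf_\gamma L(\gamma,\sigma^2)$ is nondecreasing in $\sigma^2$ for every nonzero $t$. Moreover, the EM algorithm cannot converge from a positive initialization to a point with $\sigma^2>0$.

3) With white Gaussian noise, bounded SNR, and $M/N$ sufficiently close to one, the global minimum has $\sigma^2>0$ with high probability.

The constant $\lambda_*$ is sharp for the expected number of minima. We do not claim that it is the smallest redundancy at which collapse becomes likely.

We borrow three tools: the optimality condition for an unused column [9], the concave weight-space penalty of Wipf and Nagarajan [10], and the Kac–Rice idea of counting critical points by a change of variables [11]. The main new step is Lemma 4. It exhibits a change of variables whose Jacobian is at most one at every local minimum. The random-matrix estimate behind item 2 is of a type known from phase retrieval [12], [13].

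### C. Organization of Paper

Section II fixes the model and records the optimality conditions. Section III counts local minima, Section IV treats arbitrary targets, and Section V treats nearly square dictionaries. One random-matrix estimate is deferred to the Appendix.

## II. Sparse Bayesian Learning with Unknown Noise

### A. Model Formulation

Throughout, $M\ge N\ge2$, and $\Phi$ has independent $\mathcal N(0,1)$ entries. Except in Section IV, $t$ is given by (1), where $w_0$ is deterministic and $\epsilon\sim\mathcal N(0,\sigma_0^2I)$ is independent of $\Phi$, with $\sigma_0>0$. We write $S_0$ for the support of $w_0$ and set

$$D_0=|S_0|,\qquad \nu=\|w_0\|^2/\sigma_0^2 .$$

Thus $\nu$ is the SNR. Normalizing the columns before running SBL merely rescales $\gamma$ and does not affect our statements about minima.

The cost (2) is minimized over all $(\gamma,\sigma^2)\ge0$ for which $\Sigma$ is nonsingular. Local minima are not required to be strict. We denote by $\mathcal N_+$ the number of local minima with $\sigma^2>0$.

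### B. Optimality Conditions

Define $u=\Sigma^{-1}t$ and $H=\Sigma^{-1}-uu^T$. The posterior mean of the weights is $\mu=\Gamma\Phi^Tu$, and its residual is $t-\Phi\mu=\sigma^2u$. The derivatives of the cost are

$$\frac{\partial L}{\partial\gamma_i}=\phi_i^TH\phi_i,\qquad \frac{\partial L}{\partial\sigma^2}=\operatorname{tr}H. \tag{4}$$

A point is *stationary* if these derivatives are all nonnegative and vanish at the positive hyperparameters. Every local minimum is stationary. Weighting the derivatives by the hyperparameters and summing shows that $t^T\Sigma^{-1}t=N$ at a stationary point.

Parts b) and c) of the first lemma adapt [1, Th. 2 and Lemma 3].

*Lemma 1:* Almost surely, the following hold.

a) $L$ attains its infimum.

b) At a local minimum, at most $N$ of the $M+1$ hyperparameters are nonzero.

c) A local minimum with $\sigma^2=0$ uses a set $B$ of exactly $N$ columns. Its weights $\mu_B=\Phi_B^{-1}t$ are all nonzero, and its cost is

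$$L_B=N+2\log|\det\Phi_B|+\sum_{i\in B}\log\mu_i^2. \tag{5}$$

*Proof:* Almost surely, any $N$ columns are independent, and $t$ is not in the span of any $N-1$ columns. Also, any $N+1$ of the matrices $I,\phi_1\phi_1^T,\dots,\phi_M\phi_M^T$ are independent. Indeed, the congruence $X\mapsto\Phi_B^{-1}X\Phi_B^{-T}$ sends $N$ of them to a basis of the diagonal matrices, and it almost surely sends the remaining one to a nondiagonal matrix.

For a), let $\ell_1\ge\dots\ge\ell_N$ be the eigenvalues of $\Sigma$, and let $\gamma_{(N)}$ be the $N$th largest $\gamma_i$. Let $n$ be a unit normal to the $N-1$ columns with the largest $\gamma_i$. Then

$$\ell_N\ge\sigma^2+c_1\gamma_{(N)},\qquad n^T\Sigma n\le\sigma^2+\|\Phi\|^2\gamma_{(N)}.$$

It follows that $t^T\Sigma^{-1}t\ge(n^Tt)^2/(n^T\Sigma n)\ge c_2/\ell_N$, where $c_1,c_2>0$ depend only on $\Phi$ and $t$. Hence $L\ge\log\ell_1+(N-1)\log\ell_N+c_2/\ell_N$, and the sublevel sets of $L$ are compact.

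For b), suppose that $N+1$ hyperparameters are positive. Some nonzero combination $\Delta$ of the corresponding matrices satisfies $\Delta u=0$. Along $\Sigma+s\Delta$, the second term of (2) stays equal to $t^Tu$, while the first is strictly concave in $s$. This excludes a local minimum.

For c), nonsingularity of $\Sigma$ and b) give $|B|=N$. On this support,

$$L=2\log|\det\Phi_B|+\sum_{i\in B}(\log\gamma_i+\mu_i^2/\gamma_i),$$

which is stationary only at $\gamma_i=\mu_i^2$. ■

The next lemma is the source of the constant $p$.

*Lemma 2:* Fix $\Sigma\succ0$ and $u$ with $\operatorname{tr}H=0$. If $\phi\sim\mathcal N(0,I)$, then $\operatorname{Prob}(\phi^TH\phi\ge0)\le p$.

*Proof:* The matrix $H$ is positive definite on $u^\perp$ and has trace zero, so it has exactly one negative eigenvalue. Scale that eigenvalue to $-1$. Then $\phi^TH\phi=X-\xi^2$, where $X\ge0$ is independent of $\xi$ and $\mathrm EX=1$. The distribution function of $\xi^2$ is concave on $[0,\infty)$, so Jensen's inequality gives $\operatorname{Prob}(\xi^2\le X)\le p$. ■

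## III. Analysis of Local Minima

By Lemma 2, each unused column that is independent of the target removes a candidate minimum with probability at least $1-p$. The difficulty is to count the candidates. When $\sigma^2=0$, each support carries at most one [1, Lemma 3], because the cost separates over coordinates. When $\sigma^2>0$, it no longer separates. We prove a substitute that holds on average over $t$.

### A. Local Minima on a Fixed Support

Fix a matrix $A=[\phi_1,\dots,\phi_k]$ of rank $k\le N-1$. Write $\theta=(\theta_0,\dots,\theta_k)=(\sigma^2,\gamma_1,\dots,\gamma_k)$ and $h(\theta)=\log\det(\sigma^2I+A\Gamma A^T)$. Following [10], define, for $a\in(0,\infty)^{k+1}$,

$$g(a)=\min_{\theta>0}\Big[\sum_{i=0}^k\frac{a_i^2}{\theta_i}+h(\theta)\Big]. \tag{6}$$

*Lemma 3:* The minimizer $\theta(a)$ exists, depends smoothly on $a$, and is the unique solution of

$$a_i^2=\theta_i^2\,\partial_ih(\theta),\qquad 0\le i\le k. \tag{7}$$

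The function $g$ is smooth and concave, with $\partial_ig=2a_i/\theta_i$. In addition, $\sum_ia_i^2/\theta_i=N$.

*Proof:* By the Cauchy–Binet formula,

$$e^{h(\theta)}=\sum_{T\subseteq\{1,\dots,k\}}\det(A_T^TA_T)\,\theta_0^{N-|T|}\prod_{i\in T}\theta_i,$$

and all coefficients are positive. Hence $h$ is convex in the variables $s_i=\log\theta_i$. Averaging the logarithms of the terms gives

$$h\ge(N-k/2)s_0+\tfrac12\sum_{i\ge1}s_i+\text{const}.$$

The objective in (6) is therefore coercive in $s$, with positive definite Hessian. This gives existence and uniqueness, and the implicit function theorem gives smoothness. The formula for $\partial_ig$ is the envelope theorem. The last identity follows from (7) and $\sum_i\theta_i\partial_ih=N$.

Finally, $h$ is concave in $\theta$, so it is the infimum of its tangent planes. Substituting this into (6) and minimizing over $\theta$ first yields

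$$g(a)=\inf_{\theta'>0}\Big[2\sum_ia_i\sqrt{\partial_ih(\theta')}+h(\theta')-N\Big].$$

This is an infimum of affine functions of $a$. ■

Let $n(A,t)$ be the number of local minima, in the open orthant $\theta>0$, of the cost (2) with dictionary $A$.

*Lemma 4:* Let $t\sim\mathcal N(Am,\tau^2I)$, where $m\in\mathbb R^k$ and $\tau>0$. Then

$$\mathrm E\,n(A,t)\le\mathrm E\exp\Big(\sqrt{\tfrac2N}\,\frac{\|t\|}{\tau^2}\sum_i|m_i|\,\|\phi_i\|\Big), \tag{8}$$

and, for every $0<\alpha<1$,

$$\mathrm E\,n(A,t)\le\alpha^{-N/2}\exp\Big(\frac{\alpha\|Am\|^2}{2(1-\alpha)\tau^2}\Big). \tag{9}$$

In particular, $\mathrm E\,n(A,t)\le1$ when $m=0$.

*Proof:* For $k=0$, the only minimum is $\sigma^2=\|t\|^2/N$, and both bounds hold. Assume that $k\ge1$. Let $U$ be the range of $A$, let $\Pi$ be the projector onto $U^\perp$, and put $j=N-k$. Almost surely, $\Pi t\ne0$.

*Step 1: Passing to the weights.* For $x=Aw\in U$ with all $w_i\neq0$, and for $\rho>0$, set

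$$G(x,\rho)=g(\rho,|w_1|,\dots,|w_k|),\qquad F(x)=G(x,\|t-x\|).$$

By Lemma 3, $G$ is smooth, $\nabla^2G\preceq0$, and $G_\rho=\partial G/\partial\rho>0$. Consider

$$J(\theta,w)=\frac{\|t-Aw\|^2}{\sigma^2}+\sum_{i=1}^k\frac{w_i^2}{\gamma_i}+h(\theta).$$

We have $L(\theta)=\min_wJ(\theta,w)$ and $F(Aw)=\min_\theta J(\theta,w)$.

Let $\theta^*>0$ be a local minimum of $L$, with posterior mean $\mu$. By (4), stationarity is exactly (7) for $a=(\|t-A\mu\|,|\mu_1|,\dots,|\mu_k|)$. Thus $a>0$, $\theta^*=\theta(a)$, and $F(A\mu)=L(\theta^*)$. For $w$ near $\mu$, the minimizer $\theta$ of $J(\cdot,w)$ is near $\theta^*$, so

$$F(Aw)=J(\theta,w)\ge L(\theta)\ge L(\theta^*).$$

Hence $A\mu$ is a local minimum of $F$.

*Step 2: Conditions at a minimum.* We use orthonormal coordinates on $U$. As functions of $(x,\rho)$ alone, define

$$v=\frac{\nabla_xG}{G_\rho},\qquad T=\begin{bmatrix}I\\-v^T\end{bmatrix},\qquad K=I-vv^T+\frac{\rho}{G_\rho}\,T^T(\nabla^2G)\,T.$$

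With $\rho=\|t-x\|$, the equation $\nabla F(x)=0$ says that the projection of $t-x$ onto $U$ equals $\rho v$. It follows that $\|\Pi t\|=\rho\kappa$, where $\kappa=\sqrt{1-\|v\|^2}>0$. At such a point, the chain rule gives $\nabla^2F=(G_\rho/\rho)K$. At a local minimum we therefore have

$$0\preceq K\preceq I-vv^T,\qquad\text{and hence}\qquad 0\le\det K\le\kappa^2. \tag{10}$$

The upper bound on $K$ is the concavity of $G$.

*Step 3: A change of variables.* Write points outside $U$ as $z=x+\rho\omega$, with $x=Aw\in U$, $\rho>0$, and $\omega$ a unit vector in $U^\perp$. On the open set where all $w_i\ne0$ and $\|v(x,\rho)\|<1$, define the smooth map

$$\Psi(z)=x+\rho v+\rho\kappa\,\omega .$$

Let $\Omega$ be the part of this set where $K\succeq0$. Neither $\Psi$ nor $\Omega$ depends on $t$.

To each local minimum $\theta^*$, assign the point $z$ with $x=A\mu$, $\rho=\|t-x\|$, and $\omega=\Pi t/\|\Pi t\|$. By Step 2, $z\in\Omega$ and $\Psi(z)=t$. Moreover, $z$ determines $a$ and therefore $\theta^*$. Let $f$ be the density of $t$. The area formula [14] gives

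$$\mathrm E\,n(A,t)\le\int f(t)\,\#\{z\in\Omega:\Psi(z)=t\}\,dt=\int_\Omega f(\Psi(z))\,|\det D\Psi(z)|\,dz. \tag{11}$$

*Step 4: The Jacobian.* Consider first $\Psi_0(x,\rho)=(\hat x,R)=(x+\rho v,\rho\kappa)$. In a direction $(dx,d\rho)=Ty$, we have $dv=T^T(\nabla^2G)Ty/G_\rho$, and hence $d\hat x=Ky$. Differentiating the identity $\rho^2=\|\hat x-x\|^2+R^2$ gives, in every direction,

$$v^Td\hat x+\kappa\,dR=v^Tdx+d\rho .$$

Together, these two facts say that

$$\begin{bmatrix}I&0\\v^T&\kappa\end{bmatrix}D\Psi_0\begin{bmatrix}I&0\\-v^T&1\end{bmatrix}=\begin{bmatrix}K&*\\0&1\end{bmatrix}.$$

Thus $\det D\Psi_0=\det K/\kappa$. Polar coordinates in $U^\perp$ contribute the further factor $(R/\rho)^{j-1}=\kappa^{j-1}$. By (10),

$$|\det D\Psi|\le\kappa^j\le1\quad\text{on }\Omega. \tag{12}$$

*Step 5: The density.* For $z\in\Omega$, let $(\sigma^2,\gamma)=\theta(\rho,|w_1|,\dots,|w_k|)$. Lemma 3 gives $\rho\,v^T\phi_i=\sigma^2w_i/\gamma_i$, and so $v^Tx\ge0$. By (7), $w_i^2/\gamma_i^2=\phi_i^T\Sigma^{-1}\phi_i\le\|\phi_i\|^2/\sigma^2$. Hence $|\rho\,v^T\phi_i|\le\sigma\|\phi_i\|$. The last identity of Lemma 3 gives

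$$N\sigma^2=\rho^2+\rho\,v^Tx\le\rho^2+\rho\|x\|\le2\|z\|^2.$$

Consequently,

$$\begin{aligned}\|\Psi(z)-Am\|^2&=\|z-Am\|^2+2\rho\,v^T(x-Am)\\&\ge\|z-Am\|^2-2\sqrt{\tfrac2N}\,\|z\|\sum_i|m_i|\,\|\phi_i\|.\end{aligned}$$

Inserting this and (12) into (11) proves (8).

The same identity with $m=0$ shows that $\|\Psi(z)\|\ge\|z\|$. Completing a square then gives

$$\|\Psi(z)-Am\|^2\ge\alpha\|\Psi(z)\|^2-\frac{\alpha\|Am\|^2}{1-\alpha}\ge\alpha\|z\|^2-\frac{\alpha\|Am\|^2}{1-\alpha}.$$

Integrating this bound in (11) proves (9). ■

### B. Local Minima Bound

Define

$$\eta=\sqrt{2\nu(1+\nu)D_0/N},\qquad \Lambda=\min\{2+4\nu,\ (1-2\eta)^{-1}\},$$

where the second entry is omitted if $\eta\ge1/2$. Note that $\Lambda\to1$ when $\nu$ is bounded and $D_0=o(N)$.

*Theorem 1:* In the Gaussian model of Section II-A, for all $M\ge N\ge2$, all $w_0$, and all $\sigma_0>0$,

$$\mathrm E\,\mathcal N_+\le\Lambda^{N/2}\,p^{-D_0}\sum_{k=0}^{N-1}\binom Mkp^{M-k}. \tag{13}$$

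*Proof:* By Lemma 1b), a local minimum with $\sigma^2>0$ has a support $S$ of size $k\le N-1$. It is one of the $n(\Phi_S,t)$ minima of the restricted cost. Given $\Phi_S$, the target is distributed as $\mathcal N(\Phi_Sm,\tau^2I)$, where $m$ is the restriction of $w_0$ to $S$ and

$$\tau^2=\sigma_0^2+\sum_{i\notin S}w_{0,i}^2\ge\sigma_0^2.$$

We first show that $\mathrm E\,n(\Phi_S,t)\le\Lambda^{N/2}$. If $\nu=0$, this is the last statement of Lemma 4. Otherwise, take $\alpha=1/(1+2\nu)$ in (9). Since $\|\Phi_Sm\|^2$ is distributed as $\|m\|^2\chi_N^2$, we obtain

$$\mathrm E\,n(\Phi_S,t)\le(1+2\nu)^{N/2}\,\mathrm Ee^{\chi_N^2/4}=(2+4\nu)^{N/2}.$$

For the second estimate, let $s^2=(1+\nu)\sigma_0^2$. In (8), use

$$\|t\|\,\|\phi_i\|\le\frac s2\Big(\frac{\|t\|^2}{s^2}+\|\phi_i\|^2\Big),\qquad \|m\|_1\le\sqrt{D_0\nu}\,\sigma_0 .$$

The exponent is then at most $\eta$ times a convex combination of $\chi_N^2$ variables. These variables are dependent, but convexity of the exponential still gives the bound $\mathrm Ee^{\eta\chi_N^2}=(1-2\eta)^{-N/2}$ when $\eta<1/2$.

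Now condition on $(\Phi_S,t)$. Each restricted minimum has a fixed matrix $H$ with $\operatorname{tr}H=0$. To be a local minimum of the full cost, it must satisfy $\phi_i^TH\phi_i\ge0$ for all $i\notin S\cup S_0$. There are at least $M-k-D_0$ such columns, and they are independent of each other and of $(\Phi_S,t)$. By Lemma 2, the probability is at most $p^{M-k-D_0}$. Summing over $S$ proves (13). ■

To evaluate the sum, suppose that $M\ge\lambda N$ with $\lambda\ge1+p$. Put $y=p/(\lambda-1)\le1$. Then

$$\sum_{k=0}^{N-1}\binom Mkp^{M-k}\le y^{-M/\lambda}(p+y)^M=e^{M\psi(\lambda)/\lambda}. \tag{14}$$

Markov's inequality and Lemma 1c) now give the collapse.

*Corollary 1:* In the model of Section II-A, let $M\ge\lambda N$ with $\lambda>\lambda_*$. Outside an event of probability at most

$$\Lambda^{N/2}\,p^{-D_0}\,e^{N\psi(\lambda)}, \tag{15}$$

every local minimum of $L$ has $\sigma^2=0$, has exactly $N$ nonzero weights, and satisfies $\Phi\mu=t$. For fixed $\lambda$ and bounded $\nu$, (15) is exponentially small in $N$ whenever $D_0/N$ is below a sufficiently small constant.

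On this event, the fitted signal has error $\Phi\mu-\Phi w_0=\epsilon$, so no noise is removed at all. Restarts cannot help, since the statement covers every local minimum, including the global one. It applies even when $D_0=1$, the case in which the noiseless cost has a single, correct minimum [1, Th. 4].

The bounds are effective at moderate sizes. For pure noise with $N=20$ and $M=200$, the right side of (13) is below $2\times10^{-4}$. At an SNR of 20 dB with $D_0=0.35N$, values taken from the experiments of [1], the bound (15) is at most $e^{-0.15N}$ once $M\ge20N$. Those experiments are not contradicted, because they used $M=2N$ and a tuned trade-off parameter.

### C. Tightness of the Bound

The exponent in Theorem 1 cannot be improved.

*Theorem 2:* In the model of Section II-A, let $N\to\infty$ with $M/N\to\lambda>1+p$, $D_0=o(N)$, and $\nu$ bounded. Then

$$\frac1N\log\mathrm E\,\mathcal N_+\longrightarrow\psi(\lambda).$$

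*Proof:* The upper bound follows from (13) and (14), with $M/N$ in place of $\lambda$. For the lower bound, we construct minima on supports whose span nearly contains $t$. Fix an integer $j\ge2$, let $N$ be large, and take $S\supseteq S_0$ of size $k=N-j$. Put $A=\Phi_S$ and $C=(A^TA)^{-1}$, and let $\Pi$ be as before. Write

$$t=A\hat w+R\omega,\qquad R=\|\Pi t\|,\qquad \omega=\Pi t/R .$$

*Step 1: An event of polynomial probability.* Given $A$, the vector $\hat w$ is independent of $R$. Its entries are $\mathcal N(w_{0,i},\sigma_0^2C_{ii})$, and $R^2/\sigma_0^2$ is $\chi_j^2$. A union bound shows that, with probability at least $1/2$, every $i\in S$ satisfies $|\hat w_i|\ge\sigma_0\sqrt{C_{ii}}/(2N)$. Independently, $R\le\sigma_0N^{-4}/2$ with probability at least $2c_jN^{-4j}$, for some $c_j>0$. Define

$$W=\operatorname{diag}(\hat w),\qquad Q=\frac{R^2}{j}\,W^{-1}CW^{-1}.$$

With probability at least $c_jN^{-4j}$, we therefore have $\operatorname{tr}Q\le N^{-5}$. Assume this from now on.

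*Step 2: A minimum on $S$.* Substitute $\gamma_i=\hat w_i^2y_i$ and $\sigma^2=R^2y_0/j$, and let $Y=\operatorname{diag}(y_1,\dots,y_k)$. Since $\Sigma=A(\Gamma+\sigma^2C)A^T+\sigma^2\Pi$, the restricted cost is, up to a constant,

$$\log\det(Y+y_0Q)+\mathbf 1^T(Y+y_0Q)^{-1}\mathbf 1+j(\log y_0+1/y_0).$$

On the box $[1/2,2]^{k+1}$, the presence of $Q$ raises the first term by at most $4N^{-5}$ and lowers the second by at most $8N^{-4}$. Also, $\log y+1/y\ge1+(y-1)^2/8$ on $[1/2,2]$. Comparison with the point $y=\mathbf 1$ shows that any minimizer over the box has $|y_i-1|\le10N^{-2}$ for all $i$. It is thus an interior local minimum of the restricted cost. Fix one such minimizer.

*Step 3: The unused columns.* Write $\Sigma^{-1}=\Pi/\sigma^2+P$, where $P=(A^\dagger)^T(\Gamma+\sigma^2C)^{-1}A^\dagger$. Then

$$\sigma^2\operatorname{tr}P\le\sum_i\frac{y_0Q_{ii}}{y_i}\le4N^{-5},\qquad t^TPt\le t^T\Sigma^{-1}t=N.$$

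If $\|\phi\|\le N$, the Cauchy–Schwarz inequality gives $\sigma|\phi^TPt|\le2/N$. Therefore

$$\sigma^2\phi^TH\phi\ge\|\Pi\phi\|^2-\Big(\sqrt{j/y_0}\,|\phi^T\omega|+2/N\Big)^2 .$$

This is strictly positive whenever

$$\|\phi\|\le N\quad\text{and}\quad\|\Pi\phi\|>(1+1/N)\sqrt j\,|\phi^T\omega|+2/N. \tag{16}$$

If every column outside $S$ satisfies (16), the derivatives of $L$ in all unused coordinates are positive in a neighborhood of our point. The restricted minimum is then a local minimum of the full cost.

Because $S\supseteq S_0$, the unused columns are independent of $(A,t)$. By rotation invariance, each satisfies (16) with a probability that depends only on $j$ and $N$. As $N\to\infty$, this probability tends to

$$p_j=\operatorname{Prob}(\xi_1^2+\dots+\xi_j^2>j\xi_1^2),$$

where the $\xi_i$ are independent standard normals. Summing over $S$ gives

$$\mathrm E\,\mathcal N_+\ge\binom{M-D_0}{N-j-D_0}\,c_jN^{-4j}\,(p_j-o(1))^{M-N+j}.$$

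Hence $\liminf N^{-1}\log\mathrm E\,\mathcal N_+$ is at least (3) with $p_j$ in place of $p$. By the law of large numbers, $p_j\to p$ as $j\to\infty$. ■

The minima constructed here have a positive but very small noise variance. Theorem 2 thus establishes the sharpness of the count. It does not say that useful noise estimates exist below $\lambda_*$.

## IV. Analysis for Arbitrary Targets

At a larger constant redundancy, we can drop all assumptions on the signal and the noise, and we can exclude saddle points as well. The target may even be chosen after the dictionary is seen. We need one property of $\Phi$, a one-sided version of estimates used in phase retrieval [12], [13].

*Lemma 5:* There is an absolute constant $c>0$ such that, if $M\ge300N$, the following holds with probability at least $1-e^{-cM}$. For every symmetric matrix $H$ with trace zero and exactly one negative eigenvalue, some column satisfies $\phi_i^TH\phi_i<0$.

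*Proof:* See the Appendix. ■

*Theorem 3:* Let $\Phi$ be Gaussian with $M\ge300N$. With probability at least $1-e^{-cM}$, the following hold simultaneously for all $t\ne0$, $\gamma\ge0$, and $\sigma^2>0$.

a) There is a vector $b\ge0$ such that $L(\gamma+sb,\sigma^2-s)$ is nonincreasing for $0\le s<\sigma^2$. In particular, $\inf_\gamma L(\gamma,\sigma^2)$ is nondecreasing in $\sigma^2$.

b) If $\partial L/\partial\gamma_i\ge0$ for all $i$, then $\partial L/\partial\sigma^2>0$. In particular, no stationary point has $\sigma^2>0$.

*Proof:* We work on the event of Lemma 5. For a), let $u=\Sigma^{-1}t$, and consider the convex cone

$$\Big\{\sum_ib_i\phi_i\phi_i^T+X:\ b\ge0,\ X\succeq0,\ Xu=0\Big\}.$$

It is closed, since the trace of the sum bounds each summand. Suppose that it does not contain $I$. Separation then gives a symmetric matrix $H_1$ that has negative trace, is positive semidefinite on $u^\perp$, and satisfies $\phi_i^TH_1\phi_i\ge0$ for all $i$. The matrix $H_1-(\operatorname{tr}H_1/N)I$ has trace zero and is positive definite on $u^\perp$, so it has exactly one negative eigenvalue. Its quadratic form is nonnegative at every column, contrary to Lemma 5.

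Thus $I=\sum_ib_i\phi_i\phi_i^T+X$ for some such $b$ and $X$. At $(\gamma+sb,\sigma^2-s)$, the covariance is $\Sigma-sX$. It still maps $u$ to $t$, so the second term of (2) is constant. Its determinant is nonincreasing in $s$, which proves a).

For b), the matrix $H$ in (4) is positive definite on $u^\perp$. If $\operatorname{tr}H\le0$, then $H-(\operatorname{tr}H/N)I$ contradicts Lemma 5 in the same way. ■

The proof shows why identifiability offers no protection. The dictionary does not have to reproduce the noise covariance. It only has to match that covariance on the single vector $u$ without exceeding it in any direction. Part b) also shows that imposing a floor $\sigma^2\ge\sigma_{\min}^2>0$ does not produce a data-driven estimate, since every local minimum then lies on the floor.

*Corollary 2:* On the event of Theorem 3, and for any $t\ne0$, the EM iteration [1, (13)–(15)] started from strictly positive hyperparameters cannot converge to a point with $\sigma^2>0$.

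*Proof:* The iteration preserves positivity. By (4), it can be written as

$$\gamma_i\leftarrow\gamma_i-\gamma_i^2\frac{\partial L}{\partial\gamma_i},\qquad \sigma^2\leftarrow\sigma^2-\frac{\sigma^4}{N}\frac{\partial L}{\partial\sigma^2}.$$

A limit with $\sigma^2>0$ must have $\partial L/\partial\sigma^2=0$. By Theorem 3b), some $\partial L/\partial\gamma_i$ is negative there. The iterates of that $\gamma_i$ are eventually increasing, so their limit is positive. Their increments then tend to a positive number, which contradicts convergence. ■

## V. Analysis of Global Minima at Low Redundancy

An exact fit is available as soon as $M\ge N$, so one might suspect that SBL always prefers it. We now show that collapse requires a number of surplus columns proportional to $N$.

*Theorem 4:* For every $\bar\nu\ge0$, there is $c>0$ with the following property. In the model of Section II-A, let $\nu\le\bar\nu$ and $N\le M\le(1+c)N$, with $N$ sufficiently large. Then, with probability at least $1-e^{-cN}$, every global minimum has $\sigma^2>0$.

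*Proof:* The point $\gamma=0$, $\sigma^2=\|t\|^2/N$ has cost $N+N\log(\|t\|^2/N)$. Except with exponentially small probability, this is at most

$$\bar L=N+N\log\big(2(1+\bar\nu)\sigma_0^2\big).$$

By Lemma 1, it suffices to show that $L_B>\bar L$ for every set $B$ of $N$ columns.

Fix $B$. As in Theorem 1, $t=\Phi_Bm+\tau e$, where $\tau\ge\sigma_0$ and $e\sim\mathcal N(0,I)$ is independent of $\Phi_B$. Rotate $e$ onto the last coordinate axis. Let $n$ be a randomly signed unit normal to the first $N-1$ rows of the rotated $\Phi_B$. Let $V$ be the volume spanned by those rows, and let $\xi$ be the inner product of $n$ with the last row. With $z=\|e\|n$,

$$|\det\Phi_B|=V|\xi|,\qquad \mu_B=m+\tau z/\xi .$$

Here $V$, $\xi$, and $z$ are independent, $\xi$ and $z$ are standard normal, and $V$ is a product of independent variables $\chi_2,\dots,\chi_N$.

Fix $0<\beta\le1/2$. Shifting a centered normal variable can only decrease its negative absolute moments. Since $\mathrm E|\xi|^{-1/2}<\sqrt3$, Jensen's inequality gives

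$$\mathrm E_z|m_i+\tau z_i/\xi|^{-\beta}\le(3|\xi|/\sigma_0)^\beta.$$

For large $N$, we also have

$$\mathrm E|\xi|^{\beta(N-1)}\le(\beta N)^{\beta N/2},\qquad \mathrm EV^{-1}=\frac{\sqrt\pi\,2^{-(N-1)/2}}{\Gamma(N/2)}\le(3/N)^{N/2},$$

where $\Gamma(\cdot)$ is the gamma function. Combining these with (5) and $\mathrm EV^{-\beta}\le(\mathrm EV^{-1})^\beta$, we obtain

$$\mathrm E\,e^{-\beta(L_B-N)/2}\le(27\beta/\sigma_0^2)^{\beta N/2}.$$

Choose $\beta$ so that $54\beta(1+\bar\nu)=\exp(-1)$. Markov's inequality gives $\operatorname{Prob}(L_B\le\bar L)\le\exp(-\beta N/2)$. For small $c$, we have $\binom MN\le\exp(\beta N/4)$, and a union bound completes the proof. ■

## VI. Conclusions

We have identified a limit on extending the guarantees of [1] to a learned noise variance. For Gaussian dictionaries, white Gaussian noise, bounded SNR, and $o(N)$ nonzero weights, a redundancy above $\lambda_*\approx9.32$ forces every local minimum, with high probability, to report zero noise and to use $N$ basis vectors. This constant is exactly where the expected number of minima with positive noise variance passes from exponential growth to exponential decay. At redundancy 300, the learned variance collapses for all targets at once.

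Our results do not concern SBL with a fixed $\sigma^2$, nor do they exclude useful estimates obtained by stopping EM early. They also leave open the exact redundancy at which collapse becomes likely. Under the assumptions just listed, Theorem 4 and Corollary 1 place it strictly above one and no higher than $\lambda_*$.

## Appendix
## Proof of Lemma 5

After scaling, the matrices in question form the compact set

$$\mathcal H=\{P-vv^T:\ \|v\|=1,\ P\succeq0,\ \operatorname{tr}P=1,\ Pv=0\}.$$

Put $q_i(H)=\phi_i^TH\phi_i$ and $Z=\min_{H\in\mathcal H}\sum_i(|q_i|-q_i)$. We must show that $Z>0$ with the stated probability. Since $\phi_i^TP\phi_i$ has mean one and is independent of $\phi_i^Tv$, Jensen's inequality gives

$$\mathrm E|q_i|\ge\mathrm E|1-\xi^2|=2\sqrt{2/(\pi e)}>0.967 .$$

For a symmetric matrix $X$, let $\operatorname{spr}X$ be the difference between its largest and smallest eigenvalues. This is a seminorm, and $\operatorname{tr}(HX)\le\operatorname{spr}X$ for all $H\in\mathcal H$.

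The largest singular value of an $N\times m$ standard Gaussian matrix has mean at most $\sqrt m+\sqrt N$ and variance at most one. For $m\ge N$, the smallest has mean at least $\sqrt m-\sqrt N$ [15]. Hence, for every $m\ge0$,

$$\mathrm E\operatorname{spr}\sum_{i=1}^m\phi_i\phi_i^T\le4\sqrt{mN}+2N. \tag{17}$$

In particular, $\mathrm E\max_H\sum_iq_i\le4\sqrt{MN}+2N$.

Let $\varepsilon_i$ be independent random signs. Symmetrization and the contraction principle [16] give

$$\mathrm E\max_H\sum_i(\mathrm E|q_i|-|q_i|)\le2\,\mathrm E\max_H\sum_i\varepsilon_iq_i\le8\sqrt{2MN}+8N.$$

The last step applies (17) separately to the terms with positive and negative signs. For $M\ge300N$, we conclude that

$$\mathrm EZ\ge0.967M-(4+8\sqrt2)\sqrt{MN}-10N\ge M/25.$$

Finally, $Z$ is a locally Lipschitz function of $\Phi$. Since $\|H\|_F^2\le2$ on $\mathcal H$, its gradient satisfies $\|\nabla Z\|_F\le4\sqrt2\,\|\Phi\|$ almost everywhere. The Maurey–Pisier inequality [17] states that, for such a function of independent standard normal variables,

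$$\mathrm E\,e^{s(\mathrm EZ-Z)}\le\mathrm E\exp\big(\pi^2s^2\|\nabla Z\|_F^2/8\big).$$

We also have $\operatorname{Prob}(\|\Phi\|>2\sqrt M+r)\le e^{-r^2/2}$ for $r\ge0$ [15]. The right side is therefore at most $e^{C_0s^2M}$ for $0\le s\le s_0$, where $C_0$ and $s_0$ are positive absolute constants. Hence

$$\operatorname{Prob}(Z\le0)\le\exp(-sM/25+C_0s^2M).$$

A sufficiently small fixed $s>0$ gives the result. ■
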